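# A DIRECT PROOF OF THE INTERLACING THEOREM FOR SELF-SCALING VARIABLE METRIC UPDATES

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Oren's theorem on the eigenvalues produced by a self-scaling variable metric update. The theorem concerns a quadratic objective with positive definite Hessian and an update parameter $\theta\in[0,1]$. It states that the updated preconditioned Hessian has a unit eigenvalue, and that its other eigenvalues, divided by the scaling factor, interlace the old ones. The proof compares two quadratic forms on two hyperplanes. It treats all values of $\theta$ together and uses only the spectral theorem and the dimension formula for subspaces. The known results on the condition number follow as corollaries.

## 1. Introduction

The progress of a variable metric method in one step is controlled by the condition number of $R=H^{1/2}DH^{1/2}$, where $H$ is the Hessian and $D$ is the current approximation to its inverse. The self-scaling variable metric (SSVM) algorithms of Oren and Luenberger [6] are designed so that this number does not increase when the objective is a positive definite quadratic.

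Throughout, $H$ and $D$ are symmetric positive definite matrices of order $n\ge2$, $p\ne0$ is the step, and $q=Hp$ is the change in the gradient. With a scaling factor $\gamma$ and a parameter $\theta$, the update is

$$v=(q'Dq)^{1/2}\left(\frac{p}{p'q}-\frac{Dq}{q'Dq}\right),\qquad 
\hat D=\gamma\left[D-\frac{Dqq'D}{q'Dq}+\theta vv'\right]+\frac{pp'}{p'q}. \tag{1}$$

For $\gamma=1$, the choices $\theta=0$ and $\theta=1$ give the DFP and BFGS formulae.

The central theorem of Oren's paper [5], its Theorem 2, locates every eigenvalue of $H^{1/2}\hat DH^{1/2}$ for $\theta\in[0,1]$. Its proof rests on Theorem 4 of [6], which extends Fletcher's analysis [1] of the case $\gamma=1$. Taken as a whole, that route has four stages.

1. The case $\theta=0$ is treated by Loewner's interlocking eigenvalue lemma for rank-one corrections (see also Luenberger [4]).
2. The case $\theta=1$ is reduced to the first by inverting the update.
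3. Intermediate values of $\theta$ are reached through the monotonicity of eigenvalues.
4. The interlacing inequalities are extracted by choosing a large auxiliary scaling factor.

Later treatments cover parts of the statement. Gratton, Sartenaer and Tshimanga [2] prove interlacing for a block form of the BFGS update. Rodomanov and Nesterov [7, Lemma 2.1] compare quadratic forms, separately for DFP and BFGS, and obtain bounds on the two extreme eigenvalues for the whole convex class.

The proof given here needs none of the four stages. The bracket in (1), expressed in the coordinates of $R$, is at most $R$ on one fixed hyperplane and at least $R$ on another. Each of these facts gives one half of the interlacing when two spans of eigenvectors are intersected. The intersection device is classical (see Ikebe, Inagaki and Miyamoto [3]). What we have not seen elsewhere is its direct application to the whole family (1) through these two hyperplanes. The results themselves are not claimed as new.

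In §2 we change variables and recall Oren's bound on the scaling factors. The main proof is in §3, its consequences are in §4, and §5 compares it with other arguments. Theorems 1 and 2 are numbered as in [5].

## 2. The Update and Its Scaling Factors

In this section we express (1) in terms of $R$ and the vector $z=H^{1/2}p$. The eigenvalues of $R$ are written $0<\lambda_1\le\cdots\le\lambda_n$. We have

$$p'q=z'z,\qquad q'Dq=z'Rz,\qquad H^{1/2}Dq=Rz,\qquad p'D^{-1}p=z'R^{-1}z. \tag{2}$$

Multiplying $\hat D$ on both sides by $H^{1/2}$ therefore gives

$$\hat R=\gamma P+\frac{zz'}{z'z}, \tag{3}$$

where

$$P=R-\frac{Rzz'R}{z'Rz}+\theta uu',\qquad u=(z'Rz)^{1/2}\left(\frac{z}{z'z}-\frac{Rz}{z'Rz}\right). \tag{4}$$

We shall use the following consequence of the spectral theorem. If a unit vector $x$ is a combination of some orthonormal eigenvectors of a symmetric matrix $A$, then $x'Ax$ is a weighted mean of the corresponding eigenvalues.

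The first theorem is included for completeness, and its proof is essentially Oren's.

**THEOREM 1.** *For $\varphi\in[0,1]$, the scaling factor*

$$\gamma^\varphi=(1-\varphi)\frac{p'q}{q'Dq}+\varphi\,\frac{p'D^{-1}p}{p'q}$$

*lies in $[1/\lambda_n,1/\lambda_1]$.*

**PROOF.** By (2), the two fractions equal $z'z/z'Rz$ and $z'R^{-1}z/z'z$. The first is the reciprocal of a weighted mean of the $\lambda_k$, and the second is a weighted mean of the $1/\lambda_k$. Both lie in the stated interval, and so does any convex combination of them. ∎

## 3. Eigenvalues of the Updated Matrix

We now come to the main theorem. No assumption is made on the multiplicities of the eigenvalues or on the direction of $z$.

**THEOREM 2.** *Let $R$ be symmetric positive definite with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, let $z\neq0$, and define $\hat R$ and $P$ by (3) and (4), with $\gamma$ and $\theta$ real.*

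(a) *Zero is an eigenvalue of $P$. If the other $n-1$ eigenvalues are $\eta_2\le\cdots\le\eta_n$, then the eigenvalues of $\hat R$ are $1,\gamma\eta_2,\dots,\gamma\eta_n$.*

(b) *If $\theta\le1$, then $\eta_k\le\lambda_k$ for $k=2,\dots,n$.*

(c) *If $\theta\ge0$, then $\eta_k\ge\lambda_{k-1}$ for $k=2,\dots,n$.*

*In particular, for $\theta\in[0,1]$ the $\eta_k$ are the nonzero eigenvalues of $P$, and*

$$\lambda_1\le\eta_2\le\lambda_2\le\eta_3\le\cdots\le\eta_n\le\lambda_n. \tag{5}$$

**PROOF.** Rescaling $z$ changes neither $P$ nor $\hat R$, so we take $z'z=1$ and put $a=z'Rz>0$.

(a) Since $u'z=0$, we have $Pz=0$. Thus $P$ has orthonormal eigenvectors $w_1=z,w_2,\dots,w_n$ with eigenvalues $0,\eta_2,\dots,\eta_n$. By (3), $\hat Rz=z$ and $\hat Rw_k=\gamma\eta_kw_k$ for $k\ge2$.

For the other two parts, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $R$ belonging to $\lambda_1,\dots,\lambda_n$, and fix $k\ge2$. By (4), every vector $x$ satisfies

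$$a\,(x'Px-x'Rx)=\theta\,(a\,z'x-z'Rx)^2-(z'Rx)^2. \tag{6}$$

(b) The spans of $w_k,\dots,w_n$ and of $e_1,\dots,e_k$ have dimensions adding to $n+1$, so they share a unit vector $x$. Since $k\ge2$, we have $z'x=0$, and the right side of (6) is $(\theta-1)(z'Rx)^2\le0$. Hence

$$\eta_k\le x'Px\le x'Rx\le\lambda_k.$$

(c) The spans of $w_1,\dots,w_k$ and of $e_{k-1},\dots,e_n$ have dimensions adding to $n+2$, so they share a plane. This plane contains a unit vector $x$ with $z'Rx=0$, for which the right side of (6) is $\theta(a\,z'x)^2\ge0$. Hence

$$\lambda_{k-1}\le x'Rx\le x'Px\le\max(0,\eta_k).$$

As $\lambda_{k-1}>0$, the maximum is $\eta_k$. ∎

## 4. Consequences for the Condition Number

In this section we recover from Theorem 2 the properties that [1], [5] and [6] establish for the update. The notation is that of Theorem 2, and $\kappa$ denotes the ratio of the largest eigenvalue to the smallest.

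**COROLLARY 1.** *Let $\theta\in[0,1]$ and $\gamma>0$, and let $\mu_1\le\cdots\le\mu_n$ be the eigenvalues of $\hat R$. Then each $\mu_k$ lies in the closed interval with endpoints $1$ and $\gamma\lambda_k$. If also $\lambda_1\le1/\gamma\le\lambda_n$, then $\kappa(\hat R)\le\kappa(R)$.*

**PROOF.** Suppose that exactly $j$ of the numbers $\gamma\eta_k$ are less than $1$. Then $\mu_{j+1}=1$. For $k\le j$ we have $\mu_k=\gamma\eta_{k+1}$, which lies in $[\gamma\lambda_k,1]$ by (5). For $k\ge j+2$ we have $\mu_k=\gamma\eta_k$, which lies in $[1,\gamma\lambda_k]$. Under the additional hypothesis, $1$ belongs to $[\gamma\lambda_1,\gamma\lambda_n]$, and therefore so does every $\mu_k$. ∎

By Theorem 1, the additional hypothesis holds for $\gamma=\gamma^\varphi$ with $\varphi\in[0,1]$. On a positive definite quadratic, $\hat R$ is the matrix $R$ of the next iteration. With $\theta,\varphi\in[0,1]$ at each step, the condition numbers thus form a nonincreasing sequence.

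**DEFINITION 1.** Following [5], a factor $\gamma>0$ is called *optimal* if it minimizes $\kappa(\hat R)$ over all positive factors, with $R$, $z$ and $\theta\ge0$ held fixed.

**COROLLARY 2.** *Let $\theta\ge0$ and $\gamma>0$.*

(a) *The minimum of $\kappa(\hat R)$ over positive factors is $\kappa^*=\eta_n/\eta_2$, and $\gamma$ is optimal exactly when $\eta_2\le1/\gamma\le\eta_n$.*

(b) *If $\theta\le1$ and $\lambda_2\le1/\gamma\le\lambda_{n-1}$, then $\gamma$ is optimal.*

(c) *If $\theta\le1$ and $\lambda_1\le1/\gamma\le\lambda_n$, then $\kappa(\hat R)/\kappa^*\le\max(\lambda_n/\lambda_{n-1},\ \lambda_2/\lambda_1)$.*

**PROOF.** By Theorem 2, the $\eta_k$ are positive and

$$\kappa(\hat R)=\frac{\max(1,\gamma\eta_n)}{\min(1,\gamma\eta_2)}
=\frac{\eta_n}{\eta_2}\,\max\left(1,\ \frac1{\gamma\eta_n},\ \gamma\eta_2\right). \tag{7}$$

The second equality holds because $1/(\gamma\eta_n)$ and $\gamma\eta_2$ cannot both exceed $1$. This proves (a). For $\theta\le1$, (5) gives $\eta_2\le\lambda_2$ and $\eta_n\ge\lambda_{n-1}$. Inserting these bounds in (7) proves (b) and (c). ∎

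## 5. Alternative Proofs and the Range of the Parameter

The route described in §1 can be shortened with standard theorems, and the shortened version is the fairer comparison. In an orthonormal basis beginning with $z/\|z\|$, write

$$R=\begin{pmatrix}a&b'\\ b&C\end{pmatrix}.$$

The restriction of $P$ to the orthogonal complement of $z$ is then $C-(1-\theta)bb'/a$. For $\theta\in[0,1]$, this lies between the Schur complement $C-bb'/a$ and the submatrix $C$. Cauchy's interlacing theorem applies to $C$. By the block inversion formula, it also applies to the inverse of the Schur complement, which is a principal submatrix of $R^{-1}$. Weyl's monotonicity theorem then yields (5).

That argument still passes through both endpoints, inverts a matrix, and calls on two eigenvalue theorems that need proofs of their own. In §3 all of this is replaced by the identity (6) and two intersections of subspaces.

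There is little room for further shortening. For $\theta=1$, the $\eta_k$ are the eigenvalues of $C$, so (5) is Cauchy's theorem for the deletion of one row and column. (Positive definiteness is no restriction there, since a multiple of the identity may be added.) Every proof of Theorem 2 therefore proves that theorem too. The usual elementary proof of it, as in [3], already takes one intersection for each inequality, and §3 takes no more for the whole family.

The proof also shows where each restriction on $\theta$ is used: $\theta\le1$ only in (b), and $\theta\ge0$ only in (c). Neither restriction can be relaxed, in agreement with Fletcher's findings [1]. To see this, let $n=2$ and $z'z=1$. The number $a=z'Rz$ may take any value in $[\lambda_1,\lambda_2]$, and

$$\|Rz\|^2=(\lambda_1+\lambda_2)a-\lambda_1\lambda_2,\qquad u'u=\|Rz\|^2/a-a.$$

Taking the trace in (4) gives

$$\eta_2=(1-\theta)\frac{\lambda_1\lambda_2}{a}+\theta(\lambda_1+\lambda_2-a).$$

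If $\theta<0$, choose $\lambda_2=2$ and $a=1$. Then $\eta_2\to\theta$ as $\lambda_1\to0$, so (c) fails for small $\lambda_1$. If $\theta>1$, choose $\lambda_1=1$ and $a=2$. Then $\eta_2=(1+\theta)\lambda_2/2-\theta$, so (b) fails for large $\lambda_2$.

## 6. Conclusions

For positive definite $R$, the interlacing theorem for SSVM updates reduces to two facts, both read from (6).

(1) If $\theta\le1$, then $x'Px\le x'Rx$ on the hyperplane $z'x=0$.

(2) If $\theta\ge0$, then $x'Px\ge x'Rx$ on the hyperplane $z'Rx=0$.

A count of dimensions turns the first into the upper bounds in (5) and the second into the lower bounds. For $\theta\in[0,1]$, the monotonicity of the condition number on positive definite quadratics and the description of the optimal scaling factors then follow.
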